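\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\E}{\ensuremath{\mathcal{E}}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\place}{\mathrm{place}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\sumpos}{\mathrm{sum\_pos}}
\newcommand{\problem}[3]{%
\begin{center}\small
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
\multicolumn{2}{c}{\textsc{#1}}\\
\midrule
\textbf{Given:} & #2\\
\textbf{Question:} & #3\\
\bottomrule
\end{tabularx}
\end{center}}

\title{One Adjudicator Against the Skating System:\\
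The Complexity of Rigging a Ranking and a Final}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horn, N\"usken, Rothe, and Seeger formalized the rule that selects the winner of a dance in a ballroom final as \emph{Skating System Single} (SkS), a positively responsive refinement of Bucklin voting. In a tournament, however, each dance yields a complete ranking, and the places are added up. We ask whether a single dishonest adjudicator, who knows the other ballots, can efficiently bring about a prescribed ranking of a dance, or a prescribed winner of the final.

With the number of couples part of the input, we show that the first problem is \np-complete for every fixed panel of at least three adjudicators, and so is the second for every fixed number of at least two dances. Both results hold for \emph{every} efficiently computable rule that compares couples by their own marks, looks at the median mark first, and strictly rewards each improvement of a mark. In contrast, the ranking problem is in \p{} whenever ties in the median are broken only by counting the marks on either side of it, as in Bucklin voting. Thus the axiom that separates SkS from Bucklin voting also separates them computationally, unless $\p=\np$.
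\end{abstract}

\section{Introduction}

The final of a ballroom tournament consists of several dances. In each of them, every adjudicator ranks the couples by handing out the \emph{marks} $1,2,\dots,m$. The \emph{Skating System}~\cite{mora} turns these marks into places, essentially by sorting the couples by their median marks, and the couple with the smallest sum of places over all dances wins the final. Medians are used to limit what one biased adjudicator can do. It is therefore natural to ask how hard it is for such an adjudicator to exploit the influence she still has.

Horn et al.~\cite{horn} brought the Skating System into computational social choice. Their voting rule, \emph{Skating System Single} (SkS), selects the winners of one dance. It refines Bucklin voting by further tie-breaking. Of the thirteen axioms they examine, exactly one tells the two rules apart: SkS is positively responsive and Bucklin voting is not. All their complexity results agree with those for Bucklin voting, and they ask for further differences.

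We look beyond the first place. Every place in a dance enters the final result, so a dishonest adjudicator has reason to care about the whole ranking. \emph{Can she efficiently find a ballot that produces the ranking she wants?} Simply submitting that ranking need not work.

\begin{example}\label{ex:intro}
Five couples are marked by two sincere adjudicators and a manipulator, who wants them to finish in the order $11,12,13,14,15$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Couple & \multicolumn{2}{c}{Sincere marks} & First attempt & Second attempt\\
\midrule
11 & 1 & 1 & 1 & 2\\
12 & 3 & 4 & 2 & 1\\
13 & 4 & 2 & 3 & 3\\
14 & 2 & 3 & 4 & 5\\
15 & 5 & 5 & 5 & 4\\
\bottomrule
\end{tabular}
\end{center}
Her first attempt leaves couples $12$, $13$, and $14$ tied, each with the marks $(2,3,4)$. Her second attempt gives them $(1,3,4)$, $(2,3,4)$, and $(2,3,5)$. Bucklin voting still ties the three couples, but the Skating System places them as she wishes. To achieve this, she has to withhold the first mark from her own favorite.
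\end{example}

In the example, the best and the worst mark are spent on breaking ties in the middle of the field. With many couples, many such ties compete for few extreme marks. We show that this makes the manipulator's task intractable. We consider \emph{median rules}, which compare couples by their own marks and look at the median first. Our main results, in which the number of couples is part of the input, are as follows.
\begin{itemize}
\item For every positively responsive median rule and every fixed panel size $n\ge3$, it is \np-complete to decide whether one adjudicator can enforce a given ranking (Theorem~\ref{thm:rank}). This covers SkS as well as majority judgment applied to ranks.
\item The same problem is in \p{} for every median rule that merely counts the marks below and above the median (Theorem~\ref{thm:count}). This covers Bucklin voting.
\item For every positively responsive median rule, every fixed $n\ge3$, and every fixed number $D\ge2$ of dances, it is \np-complete to decide whether one adjudicator can make a given couple win the final (Theorem~\ref{thm:final}).
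\end{itemize}
So hardness does not depend on the particular tie-break of the Skating System. It appears however one refines Bucklin voting to a median rule in which every improved mark counts. The bound $D\ge2$ is best possible: choosing the winner of a single dance is easy (Proposition~\ref{prop:easy}).

\paragraph{Related Work.}
Mora~\cite{mora} gives a mathematical exposition of the Skating System. Bassett and Persky~\cite{bassett} study median ranks in figure skating, and Balinski and Laraki~\cite{balinski} develop majority judgment, a median method for grades.

The complexity of manipulation was first studied by Bartholdi et al.~\cite{btt}. They show that one voter can efficiently manipulate the winner under a large class of score-based rules, and that second-order tie-breaking makes this hard for Copeland's rule. Obraztsova et al.~\cite{obraztsova} and Aziz et al.~\cite{aziz} give further hardness results caused by tie-breaking. For Bucklin voting, manipulating the winner is easy even for unweighted coalitions~\cite{faliszewski}. For SkS, Horn et al.~\cite{horn} obtain hardness for weighted coalitions.

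Closest to our ranking problem is \emph{manipulation to consensus}, introduced by Fitzsimmons and Hemaspaandra~\cite{fitzsimmons}; see Jain and Thakur~\cite{jain} for related bribery problems. Fitzsimmons and Hemaspaandra observe that submitting the desired ranking is optimal under Kemeny's rule, where the difficulty lies in recognizing a consensus. They also derive \np-completeness for Borda's rule from the reduction of Davies et al.~\cite{davies}, which uses two manipulators and a target in which all candidates but one are tied. Our hardness result needs only one manipulator, two other voters, and a target without ties, and it holds for an axiomatically defined class of efficiently computable rules. We are not aware of earlier complexity results on rankings under median rules as a manipulative goal, or on finals with several dances.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. Let $C$ be a set of $m$ couples. A \emph{ballot} is a bijection $x\colon C\to[m]$, and $x(c)$ is the \emph{mark} it gives to $c$. Smaller marks are better. A \emph{dance} is a list of $n$ ballots. The \emph{record} of a couple is the list $h=(h_1\le\dots\le h_n)$ of its marks. Throughout, we put
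\[
s=\lfloor n/2\rfloor\qquad\text{and}\qquad t=n-1-s .
\]
The \emph{median} $\med(h)=h_{s+1}$ is the first stage at which the couple has a strict majority. Following~\cite{horn}, $\score^j(h)$ is the number of entries of $h$ that are at most $j$, and $\sumpos^j(h)$ is their sum.

If $n\ge3$, then $s,t\ge1$. A couple that has received the marks $z_1\le\dots\le z_{n-1}$ from the sincere adjudicators and the mark $p$ from the manipulator then has median
\begin{equation}\label{eq:clip}
\min\{\max\{p,z_s\},\,z_{s+1}\}.
\end{equation}

We will specify sincere ballots by saying which marks each couple receives. This is justified by K\H{o}nig's theorem~\cite{konig}: every $k$-regular bipartite multigraph decomposes into $k$ perfect matchings, and these can be found in polynomial time. Hence, if each couple is assigned a multiset of $k$ marks and each mark is used $k$ times altogether, we can efficiently find $k$ ballots that realize the assignment.

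Our reduction starts from the \np-complete problem \textsc{Independent Set}~\cite{gj}: given a graph with vertex set $[r]$ and edges $e_1,\dots,e_q$, and an integer $N$, are there $N$ pairwise nonadjacent vertices? We may assume $q\ge1$ and $1\le N<r$.

\section{The Skating System as a Ranking Rule}

\begin{definition}\label{def:rule}
A \emph{median rule} specifies, for all $m$ and $n$, a total preorder on the records with $n$ entries from $[m]$, such that records can be compared in time polynomial in $m+n$ and a record with a smaller median is always strictly better. The rule is
\begin{itemize}
\item \emph{positively responsive} if replacing one mark of a record by a smaller mark always gives a strictly better record;
\item a \emph{counting rule} if two records are equivalent whenever they have the same median, equally many marks below it, and equally many marks above it.
\end{itemize}
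\end{definition}

A median rule orders the couples of a dance by their records. As in tournaments, tied couples share the average of the places they occupy:
\begin{equation}\label{eq:place}
\place(c)=1+|\{d : d\text{ is strictly ahead of }c\}|+\tfrac12|\{d\ne c : d\text{ is tied with }c\}|.
\end{equation}
Positive responsiveness as defined here is the record-by-record form of the axiom in~\cite{horn}. It implies that a winner who is raised on some ballot becomes the unique winner.

\begin{definition}
Let $\mu=\med(h)$. \emph{SkS} compares records lexicographically by the key
\[
\bigl(\mu,\ -\score^{\mu}(h),\ \sumpos^{\mu}(h),\ -\score^{\mu+1}(h),\ \dots,\ -\score^{m}(h)\bigr),
\]
smaller keys being better. \emph{Bucklin voting} uses only the first two components, and \emph{simplified Bucklin voting} only the first.
\end{definition}

This is the order in which the Skating System places the couples of a dance~\cite{mora}. Its best couples are the SkS winners of~\cite{horn}. Sums of positions at later stages can be omitted, because couples that agree in score and sum at one stage and in score at the next also agree in the next sum (compare Lemma~1 of~\cite{horn}).

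Two more median rules arise by treating marks as grades~\cite{balinski}. \emph{Majority judgment} compares the medians, deletes them if they are equal, and repeats. The \emph{majority gauge} compares the medians and then uses only the numbers of marks on either side.

\begin{lemma}\label{lem:examples}
SkS and majority judgment are positively responsive. Bucklin voting, simplified Bucklin voting, and the majority gauge are counting rules.
\end{lemma}

\begin{proof}
Replace a mark $p$ by $p'<p$. The median does not increase, and if it decreases we are done. Suppose it remains $\mu$, and consider SkS. If $p\le\mu$, then $\score^\mu$ is unchanged and $\sumpos^\mu$ decreases. If $p'\le\mu<p$, then $\score^\mu$ increases. If $\mu<p'$, then the first change in the key is an increase of $\score^{p'}$.

Majority judgment compares the entries of the sorted records lexicographically in a fixed order of indices. The replacement increases no entry and decreases at least one. The claims about counting rules follow from the definitions.
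\end{proof}

A record $h$ \emph{dominates} $h'$ if $h\ne h'$ and $h_i\le h'_i$ for all $i$. This holds whenever the marks of $h$ can be matched one-to-one with marks of $h'$ that are at least as large, one of them strictly larger. For couples $c$ and $d$, we write
\[
c\lhd d\quad\text{if $c$ has a smaller median than $d$, or the record of $c$ dominates that of $d$.}
\]
Under every positively responsive median rule, $c\lhd d$ implies that $c$ is strictly ahead of $d$. This is the only property of the rule that our hardness proofs use.

\section{Complexity of Rigging a Ranking}

For a median rule \E, we study the following problem.

\problem{\E-Ranking-Manipulation (\E-RM)}
{A set $C$ of $m$ couples, $n-1$ sincere ballots, and a target order $c_1,\dots,c_m$ of $C$.}
{Is there an $n$-th ballot such that $\place(c_i)=i$ under \E{} for all $i\in[m]$?}

\begin{theorem}\label{thm:rank}
For every positively responsive median rule \E{} and every fixed $n\ge3$, \E-\textup{RM} is \np-complete. In particular, SkS-\textup{RM} is \np-complete for three adjudicators.
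\end{theorem}

We obtain the theorem from one reduction that does not depend on \E.

\begin{lemma}\label{lem:main}
Fix $n\ge3$. From an instance of \textsc{Independent Set} one can compute in polynomial time $n-1$ sincere ballots and a target order $c_1,\dots,c_m$, with $m\ge7$ odd, such that:
\begin{enumerate}[label=(\roman*)]
\item for $i\in\{1,2,3,m-2,m-1,m\}$, every sincere ballot gives $c_i$ the mark $i$;
\item for a yes-instance, some $n$-th ballot yields $c_i\lhd c_{i+1}$ for all $i<m$;
\item for a no-instance, every $n$-th ballot yields $c_j\lhd c_i$ for some $i<j$.
\end{enumerate}
\end{lemma}

Here is the idea. Each vertex becomes a gadget of couples whose medians must fit into a narrow window. The window has room for either the left or the right half of the gadget to spread out, but not for both. In a half that cannot spread out, many pairs of couples collide at once, like couples $12$ and $13$ in Example~\ref{ex:intro}. Each collision on the left must be repaired with a mark that is better than some threshold, and each collision on the right with a mark that is worse than some threshold. We choose the thresholds first.

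\subsection{The Thresholds}

Call a multiset of positive integers \emph{strictly feasible} if its members can be assigned pairwise distinct positive integers, each smaller than the member it is assigned to. Call it \emph{weakly feasible} if this holds with ``at most'' in place of ``smaller than.'' These are deadline constraints for unit jobs, and the encoding below is in the spirit of the reductions of Lenstra and Rinnooy Kan~\cite{lenstra} for chains of such jobs.

Let $Z=6r+3$. For $k\in[q]$, \emph{zone $k$} is the set $\{(k-1)Z+1,\dots,kZ\}$. There is a gadget $g$ for each vertex $g\in[r]$, and an additional gadget $0$. Each gadget has \emph{left} and \emph{right thresholds}.

\begin{description}
\item[Vertex gadgets.] Put $\gamma_g(0)=0$. For $k\in[q]$, put $\gamma_g(k)=2k+2$ if $g\in e_k$, and $\gamma_g(k)=2k$ otherwise. Gadget $g$ gets $\gamma_g(k)-\gamma_g(k-1)\in\{0,2,4\}$ left thresholds from the last $4r$ numbers of zone $k$, for each $k$. It gets two right thresholds from the last $2r$ numbers of zone $1$. Over all vertex gadgets, no number is used twice as a left threshold or twice as a right threshold.
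\item[Gadget 0.] Its left thresholds are the last $Z-2N-3$ numbers of zone $1$ and the last $Z-2N$ numbers of each other zone. Its right thresholds are the last $Z-2(r-N)-1$ numbers of zone~$1$.
\end{description}

Each of the three counts for gadget $0$ is at least $4r$. Every gadget has thresholds of both kinds, and all thresholds are at least $4$. A number occurs at most twice as a left threshold and at most twice as a right threshold.

For $I\subseteq[r]$, let $L(I)$ be the multiset of left thresholds of the gadgets in $I\cup\{0\}$. Let $R(I)$ be the multiset of right thresholds of the gadgets in $([r]\setminus I)\cup\{0\}$.

\begin{lemma}\label{lem:thresholds}
If $I$ is an independent set of size $N$, then $L(I)$ and $R(I)$ are strictly feasible. Conversely, if $L(I)$ and $R(I)$ are weakly feasible, then $I$ is independent and $|I|\ge N$.
\end{lemma}

\begin{proof}
By construction, counting with multiplicity, we have for all $k\in[q]$
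\begin{align}
|\{\theta\in L(I):\theta\le kZ\}|&=kZ+2k(|I|-N)+2|I\cap e_k|-3,\label{eq:L}\\
|R(I)|&=Z+2(N-|I|)-1.\label{eq:R}
\end{align}

Let $I$ be independent with $|I|=N$. Then~\eqref{eq:L} is at most $kZ-1$. If $\theta\in L(I)$ lies in zone $k$, all of $\theta+1,\dots,kZ$ are left thresholds of gadget $0$. Hence at most $\theta-1$ members of $L(I)$ are at most $\theta$. Assigning $i$ to the $i$-th smallest member shows that $L(I)$ is strictly feasible. The same argument applies to $R(I)$, which has $Z-1$ members.

Now let both multisets be weakly feasible. All members of $R(I)$ are at most $Z$, so~\eqref{eq:R} is at most $Z$, which gives $|I|\ge N$. Likewise,~\eqref{eq:L} is at most $kZ$, which then gives $|I\cap e_k|\le1$ for all $k$.
\end{proof}

\subsection{The Dance}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let there be $J_L$ left and $J_R$ right thresholds in total, counted with multiplicity, and let $J=J_L+J_R$. Note that $J_L,J_R\ge r$. Put
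\[
Q=qZ+n(2J+7),\qquad A=sQ,\qquad W=J+r,
\]
and choose $B\in\{tQ,tQ+1\}$ so that $m=A+W+B$ is odd.

\smallskip\noindent\textbf{Marks.}
The first $A$ marks form the \emph{head}, the next $W$ the \emph{middle}, and the last $B$ the \emph{tail}. The middle is cut into consecutive \emph{windows}, one for each of the gadgets $0,1,\dots,r$ in this order. A gadget with $\ell$ left and $\rho$ right thresholds gets a window of $\ell+\rho+1$ marks, except that gadget $0$ gets only $\ell+\rho$.

\smallskip\noindent\textbf{Gadget couples.}
Consider a gadget with left thresholds $\theta_1,\dots,\theta_\ell$, right thresholds $\theta'_1,\dots,\theta'_\rho$, and window $\{a+1,\dots,b-1\}$. It has a \emph{left pair} of couples $u_j,w_j$ for each $j\in[\ell]$ and a \emph{right pair} $w'_j,u'_j$ for each $j\in[\rho]$. Their target order is
\begin{equation}\label{eq:order}
u_1,\ w_1,\ u_2,\ w_2,\ \dots,\ u_\ell,\ w_\ell,\ \ w'_\rho,\ u'_\rho,\ \dots,\ w'_2,\ u'_2,\ w'_1,\ u'_1 .
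\end{equation}
The gadgets follow each other in the order $0,1,\dots,r$.

Number all $J$ pairs in this order. The $k$-th pair owns the \emph{head block} $qZ+(k-1)n+[n]$ and the \emph{tail block} $A+W+(k-1)n+[n]$. Since $A,B\ge qZ+nJ$, the head blocks lie in the head, after all left thresholds. The tail blocks lie in the tail, before its last $Z$ marks.

The \emph{padding} of a left pair consists of the first $s-1$ marks of its head block and the first $t$ marks of its tail block. The padding of a right pair consists of the first $s$ marks of its head block and the first $t-1$ marks of its tail block. The sincere marks of a gadget couple are the $n-2$ padding marks of its pair and one further mark:
\begin{center}
\begin{tabular}{lcccc}
\toprule
Couple & $u_j$ & $w_j$ & $w'_j$ & $u'_j$\\
\midrule
Further sincere mark & $a+j$ & $\theta_j$ & $m+1-\theta'_j$ & $b-j$\\
\bottomrule
\end{tabular}
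\end{center}
By~\eqref{eq:clip}, every ballot $x$ of the manipulator satisfies the following.
\begin{enumerate}[label=(M\arabic*)]
\item If $w$ is one of the couples $w_j,w'_j$, then its median is in the middle if and only if $x(w)$ is, and in that case its median is $x(w)$.
\item The median of $u_j$ is at least $a+j$, with equality if $x(u_j)\le a+j$. The median of $u'_j$ is at most $b-j$, with equality if $x(u'_j)\ge b-j$.
\end{enumerate}

\smallskip\noindent\textbf{Other couples.}
For each $i\in\{1,2,3,m-2,m-1,m\}$, there is a \emph{pinned} couple whose $n-1$ sincere marks all equal $i$. The gadget couples use none of these six marks, and they use every other mark at most twice. Since $n-1\ge2$, no mark has been used more than $n-1$ times.

It remains to add $F=m-2J-6$ \emph{fillers} $f_1,\dots,f_F$. Take $n-1$ copies of every mark, remove the copies used so far, and sort the rest as $y_1\le\dots\le y_{(n-1)F}$. The sincere marks of $f_i$ are
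\[
y_i,\ y_{F+i},\ \dots,\ y_{(n-2)F+i}.
\]
K\H{o}nig's theorem now provides the sincere ballots.

Put $\alpha=A-3-J_L+(r-N)$. Then $F-\alpha=B-3-J_R+N$, so
\begin{equation}\label{eq:alpha}
0<\alpha\le A\qquad\text{and}\qquad 0<F-\alpha\le B.
\end{equation}
The target order consists of the first three pinned couples, then $f_1,\dots,f_\alpha$, then the gadgets, then $f_{\alpha+1},\dots,f_F$, and finally the last three pinned couples. The construction takes polynomial time and satisfies~(i).

We need one fact about the fillers.
\begin{enumerate}[label=(M\arabic*),start=3]
\item For $i\le\alpha$, at least $s$ sincere marks of $f_i$ lie in the head. For $i>\alpha$, at least $t$ lie in the tail.
\end{enumerate}
To see this, let $U=(n-1)(2J+6)$ be the number of copies removed. We have $tA-(s-1)B\ge tQ-s+1\ge U$ and $sB-(t-1)A\ge sQ\ge U$. Using~\eqref{eq:alpha} and $s+t=n-1$, we get
\begin{align*}
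(s-1)F+\alpha&\le sA+(s-1)B\le(n-1)A-U,\\
(t-1)F+(F-\alpha)&\le (t-1)A+tB\le(n-1)B-U.
\end{align*}
At least $(n-1)A-U$ of the $y_k$ lie in the head, and at least $(n-1)B-U$ lie in the tail. Hence $y_k$ is in the head for $k\le(s-1)F+\alpha$ and in the tail for $k>sF+\alpha$. This proves (M3).

\smallskip\noindent\textbf{Proof of (ii).}
Let $I$ be an independent set of size $N$. We \emph{close} the left halves of the gadgets in $I\cup\{0\}$ and the right halves of those in $([r]\setminus I)\cup\{0\}$. All other halves are \emph{open}. Lemma~\ref{lem:thresholds} assigns a number $p_j<\theta_j$ to each threshold of a closed left half, and these numbers are distinct across all gadgets. In the same way, it assigns distinct numbers $p'_j<\theta'_j$ to the thresholds of the closed right halves. Define the manipulator's ballot $x$ as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Closed half & Open half\\
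\midrule
$x(w_j)$ & $a+j$ & $a+j+1$\\
$x(u_j)$ & $p_j$ & $a+1$ if $j=1$, else the first mark of its head block\\
$x(w'_j)$ & $b-j$ & $b-j-1$\\
$x(u'_j)$ & $m+1-p'_j$ & $b-1$ if $j=1$, else the first mark of its tail block\\
\bottomrule
\end{tabular}
\end{center}
Each vertex gadget has exactly one open half and gadget $0$ has none. So each mark of the middle is used exactly once, and $x(w_\ell)<x(w'_\rho)$ in every gadget. The marks used outside the middle are distinct too, since the numbers $p_j$ and $m+1-p'_j$ lie outside all blocks.

Exactly $J_L-(r-N)$ marks of the head are used, which leaves $\alpha+3$ of them. Give all unused marks, in increasing order, to the pinned couples and fillers in target order. Then $x(f_i)$ is in the head for $i\le\alpha$ and in the tail for $i>\alpha$.

We check the consecutive couples in~\eqref{eq:order}. By (M1) and (M2), the medians of $u_j,w_j,w'_j,u'_j$ are $a+j$, $x(w_j)$, $x(w'_j)$, and $b-j$, respectively.
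\begin{itemize}
\item \emph{Closed left half.} Besides their common padding, $u_j$ has the marks $a+j,p_j$ and $w_j$ has $a+j,\theta_j$. So $u_j$ dominates $w_j$. Also, $w_j$ has a smaller median than $u_{j+1}$.
\item \emph{Open left half.} Here $u_j$ has a smaller median than $w_j$. Both $w_j$ and $u_{j+1}$ have the mark $a+j+1$. The padding of $w_j$ is entrywise smaller than that of $u_{j+1}$, and $\theta_j<x(u_{j+1})$. So $w_j$ dominates $u_{j+1}$.
\item \emph{Closed right half.} Besides their common padding, $w'_j$ has the marks $b-j,m+1-\theta'_j$ and $u'_j$ has $b-j,m+1-p'_j$. So $w'_j$ dominates $u'_j$. Also, $u'_{j+1}$ has a smaller median than $w'_j$.
\item \emph{Open right half.} Here $w'_j$ has a smaller median than $u'_j$. Both $u'_{j+1}$ and $w'_j$ have the mark $b-j-1$. The pair of $u'_{j+1}$ comes earlier, so its padding is entrywise smaller, and $x(u'_{j+1})<m+1-\theta'_j$. So $u'_{j+1}$ dominates $w'_j$.
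\end{itemize}
Further, $w_\ell$ has a smaller median than $w'_\rho$. All medians of a gadget lie in its window, so consecutive gadgets are separated by their medians.

Each filler dominates the next one, since its sincere marks are entrywise no larger and its mark under $x$ is smaller. By (M3), $f_\alpha$ has $s+1$ marks in the head and $f_{\alpha+1}$ has $t+1$ marks in the tail. Their medians therefore lie in the head and in the tail, on the correct sides of all gadgets. Finally, the pinned couples have the medians $1,2,3,m-2,m-1,m$, and by~\eqref{eq:clip} all other medians lie between $4$ and $m-3$. This proves (ii).

\smallskip\noindent\textbf{Proof of (iii).}
Suppose that under some ballot $x$ there are no $i<j$ with $c_j\lhd c_i$. Then the medians are nondecreasing along the target order.

Consider a gadget. By (M2), its first couple has median at least $a+1$ and its last couple has median at most $b-1$. So all its medians lie in its window. By (M1) and since $x$ is injective,
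\[
a<x(w_1)<\dots<x(w_\ell)<x(w'_\rho)<\dots<x(w'_1)<b.
\]
These marks miss at most one mark of the window. Hence $x(w_j)=a+j$ for all $j\in[\ell]$, or $x(w'_j)=b-j$ for all $j\in[\rho]$. In gadget $0$ they miss no mark, so both alternatives hold. Let $I$ be the set of vertices whose gadgets satisfy the first alternative.

Under the first alternative, the records of $u_j$ and $w_j$ agree except that one contains $x(u_j)$ where the other contains $\theta_j$. Since $w_j$ does not dominate $u_j$, we have $x(u_j)\le\theta_j$. So $L(I)$ is weakly feasible.

Under the second alternative, the records of $u'_j$ and $w'_j$ agree except that one contains $x(u'_j)$ where the other contains $m+1-\theta'_j$. Since $u'_j$ does not dominate $w'_j$, we have $m+1-x(u'_j)\le\theta'_j$. So $R(I)$ is weakly feasible.

By Lemma~\ref{lem:thresholds}, $I$ is an independent set of size at least $N$, and we started from a yes-instance.
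\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
A ballot can be checked in polynomial time, so the problem is in \np. Under \E, $c\lhd d$ implies that $c$ is strictly ahead of $d$. By Lemma~\ref{lem:main}, the target order can therefore be enforced exactly for the yes-instances of \textsc{Independent Set}.
\end{proof}

\subsection{Counting Rules}

The reduction relies on the fact that it matters \emph{how far} from the median a mark lies. If only its side matters, the problem becomes easy.

\begin{theorem}\label{thm:count}
For every counting rule \E, the problem \E-\textup{RM} is in \p, even if $n$ is part of the input. In particular, Bucklin-\textup{RM} is in \p.
\end{theorem}

\begin{proof}
A \emph{type} is a pair $(\mu,\sigma)$ with $\mu\in[m]$ and $\sigma\in\{<,=,>\}$. A mark $p\in[m]$ \emph{fits} this type if $p\mathrel{\sigma}\mu$. The type is \emph{admissible} for a couple if adding some fitting mark to the couple's sincere marks gives median $\mu$.

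All fitting marks lead to the same numbers of marks below and above $\mu$, and the median is $\mu$ exactly if these numbers are at most $s$ and at most $t$, respectively. So for an admissible type, all fitting marks give median $\mu$, and the resulting records are equivalent under \E. We thus have a yes-instance if and only if admissible types $(\mu_i,\sigma_i)$ can be chosen for the couples $c_i$ so that
\begin{enumerate}[label=(\alph*)]
\item the resulting record of $c_i$ is strictly better than that of $c_{i+1}$, for all $i<m$, and
\item some ballot gives every couple a mark that fits its type.
\end{enumerate}
Condition (a) involves only consecutive types, and it implies $\mu_1\le\dots\le\mu_m$.

Condition (b) can be tested by a nondeterministic sweep that maintains a set of \emph{spare} marks and a set of \emph{waiting} couples, both initially empty. For $\mu=1,\dots,m$, it does the following.
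\begin{enumerate}
\item Each couple of type $(\mu,<)$ takes a spare mark. The sweep fails if there are too few.
\item If several couples have type $(\mu,=)$, the sweep fails. If one does, it takes the mark $\mu$. If none does, the mark $\mu$ is either given to a waiting couple, which stops waiting, or becomes spare.
\item The couples of type $(\mu,>)$ start waiting.
\end{enumerate}
A run that ends with both sets empty produces a ballot as in (b). Conversely, every such ballot describes a run of this kind. Only the \emph{sizes} of the two sets matter, since any spare mark fits any later type $(\mu,<)$, and any later mark fits any waiting couple.

We choose the types during the sweep. The state after step $\mu$ consists of the number $i$ of couples with median at most $\mu$, the type of $c_i$ (if $i>0$), and the sizes of the two sets. There are polynomially many states. A transition chooses $i'\ge i$ and admissible types with median $\mu+1$ for $c_{i+1},\dots,c_{i'}$, subject to (a), and performs the next step of the sweep.

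The effect of the chosen types depends only on the last of them and on how often each of the three signs occurs. The attainable combinations of these data are computed in polynomial time by running through $c_{i+1},\dots,c_{i'}$ and storing the current type and the three counts. The instance is thus solved by a reachability test in a graph of polynomial size, the goal being a state after step $m$ with $i=m$ and both sets empty.
\end{proof}

\section{Complexity of Rigging a Final}

A \emph{final} consists of $D$ dances with the same couples and adjudicators. The \emph{total} of a couple is the sum of its $D$ places. We consider three winner models.
\begin{itemize}
\item In the \emph{unique-winner model}, a couple wins if its total is smaller than all others.
\item In the \emph{nonunique-winner model}, it wins if no total is smaller than its own.
\item In the \emph{Skating model}, which follows the tournament rules~\cite{mora}, a tie for the smallest total goes to the couple that has won the most dances. Remaining ties may be handled by any fixed polynomial-time procedure.
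\end{itemize}

\problem{\E-Final-Manipulation (\E-FM)}
{A set $C$ of couples, $n-1$ sincere ballots for each of $D$ dances, and a couple $c\in C$.}
{Can one ballot be added to each dance so that $c$ wins the final when the dances are evaluated by \E?}

The manipulator now cares only about the winner. Nevertheless, the other dances can leave her so little room that she has to control every place of the first dance.

\begin{theorem}\label{thm:final}
For every positively responsive median rule \E, every fixed $n\ge3$, and every fixed $D\ge2$, \E-\textup{FM} is \np-complete in each of the three winner models. This holds even if the sincere adjudicators are unanimous in all dances but one.
\end{theorem}

\begin{proof}
Membership in \np{} is clear. For hardness, let dance~1 be given by Lemma~\ref{lem:main}, and let $c=c_1$. By~\eqref{eq:clip} and Lemma~\ref{lem:main}(i), the six pinned couples always get their target places in this dance. For a yes-instance, the manipulator can give all couples their target places.

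We claim that, for a no-instance, every ballot leads to
\begin{equation}\label{eq:gain}
\place(c_i)\le i-1\text{ in dance 1, for some $i$ with }4\le i\le m-3 .
\end{equation}
Otherwise, $\place(c_i)>i-1$ for all $i\in[m]$. Go through the classes of tied couples from best to worst. Suppose the earlier classes consist of $c_1,\dots,c_k$, and the next class has $z$ members. Its place is $k+(z+1)/2$, so the largest index $i$ in it satisfies $k+z\le i<k+(z+3)/2$. This forces $z\le2$ and $i=k+z$, so the class is $\{c_{k+1},\dots,c_{k+z}\}$. By induction, no $c_j$ is strictly ahead of a $c_i$ with $i<j$. This contradicts Lemma~\ref{lem:main}(iii) and proves~\eqref{eq:gain}.

\smallskip\noindent\textbf{The other dances.}
Let $M=m-2$, and write $M=2K+1$. We choose permutations $\pi_1,\dots,\pi_D$ of $[M]$ such that $\pi_1$ is the identity and
\[
\pi_1(i)+\dots+\pi_D(i)=D(M+1)/2\qquad\text{for all }i\in[M].
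\]
If $D$ is even, let $\pi_2$ be the reversal $i\mapsto M+1-i$. If $D$ is odd, use the usual three-row magic arrangement
\begin{align*}
\pi_2(2j-1)&=K+2-j, & \pi_3(2j-1)&=2K+2-j && (1\le j\le K+1),\\
\pi_2(2j)&=2K+2-j, & \pi_3(2j)&=K+1-j && (1\le j\le K),
\end{align*}
for which $i+\pi_2(i)+\pi_3(i)=3K+3$. In both cases an even number of permutations remain, and we let them alternate between the identity and the reversal.

In dance $d\ge2$, all sincere adjudicators give $c_i$ the mark $\pi_d(i)+1$, for $i\in[M]$. If $d$ is even, they rank $c_m$ first and $c_{m-1}$ last. If $d$ is odd, they rank $c_{m-1}$ first and $c_m$ last. By~\eqref{eq:clip}, these marks are the places in dance $d$, whatever the manipulator does.

Put $T=D(m+1)/2-1$. For $i\in[M]$, the total of $c_i$ is
\[
T+\place(c_i)-i,
\]
where the place refers to dance~1. In particular, the total of $c_1$ is $T$. The places of $c_m$ are $m,1,m,1,\dots$ and those of $c_{m-1}$ are $m-1,m,1,m,1,\dots$, so both have total at least $D(m+1)/2>T$.

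\smallskip\noindent\textbf{Nonunique-winner and Skating models.}
For a yes-instance, the manipulator enforces the target order in dance~1. Then $c_1,\dots,c_M$ share the smallest total, and $c_1$ is the only one of them to have won a dance. So $c_1$ wins in both models. For a no-instance,~\eqref{eq:gain} yields a couple with total at most $T-1$, so $c_1$ wins in neither.

\smallskip\noindent\textbf{Unique-winner model.}
In all sincere ballots of dance~2, swap $c_1$ with the couple immediately ahead of it. That couple is $c_2$ if $D$ is even and $c_3$ if $D$ is odd. Its total becomes $T+1$, the total of $c_1$ becomes $T-1$, and no other total changes. For a yes-instance, enforcing the target order in dance~1 makes $c_1$ the unique winner. For a no-instance,~\eqref{eq:gain} again yields another couple with total at most $T-1$.
\end{proof}

The following simple observations mark the limits of Theorem~\ref{thm:final}. The first is in the spirit of Bartholdi et al.~\cite{btt}. It includes the single-manipulator problem SkS-CM, which Horn et al.~\cite{horn} list as open.

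\begin{proposition}\label{prop:easy}
For every median rule \E, in both the unique-winner and the nonunique-winner model, the following problems are in \p:
\begin{enumerate}[label=(\roman*)]
\item \E-\textup{FM} with one dance;
\item \E-\textup{FM} with a fixed number of couples;
\item the destructive variant of \E-\textup{FM}, in which $c$ is to be kept from winning.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Try each mark for $c$. Join each other couple to those remaining marks that leave it strictly behind $c$ (or not ahead of $c$, in the nonunique-winner model), and test for a perfect matching.

(ii) There are $m!$ ballots per dance and at most $(2Dm)^m$ vectors of partial totals. Compute the attainable vectors dance by dance.

(iii) The couple $c$ fails to win if and only if the total of some $d\ne c$ is at most that of $c$ (or smaller, in the nonunique-winner model). For each $d$, it therefore suffices to maximize $\place(c)-\place(d)$ in each dance separately. Try all marks for $c$ and $d$. By~\eqref{eq:place}, the difference is then a constant plus one term for each other couple, and this term depends only on that couple and its mark. A maximum-weight perfect matching gives the optimum.
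\end{proof}

\section{Conclusion and Future Work}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Goal of one adjudicator & Positively responsive & Counting rules\\
 & median rules (e.g., SkS) & (e.g., Bucklin)\\
\midrule
Choose the winner of a dance & \p{} [Proposition~\ref{prop:easy}] & \p{} [Proposition~\ref{prop:easy}]\\
Choose the ranking of a dance & \np-complete [Theorem~\ref{thm:rank}] & \p{} [Theorem~\ref{thm:count}]\\
Choose the winner of a final & \np-complete [Theorem~\ref{thm:final}] & not determined here\\
Keep a couple from winning a final & \p{} [Proposition~\ref{prop:easy}] & \p{} [Proposition~\ref{prop:easy}]\\
\bottomrule
\end{tabular}
\caption{Overview for the unique-winner and nonunique-winner models. The hardness results hold for every fixed $n\ge3$ and, for finals, every fixed $D\ge2$.}
\label{tab:overview}
\end{table}

We have studied what one adjudicator can efficiently achieve under the Skating System once all places count; Table~\ref{tab:overview} summarizes the results. For SkS, choosing the winner of a dance is easy, but choosing its ranking, or the winner of a final with two dances, is \np-complete already on a panel of three. For rankings this separates SkS from Bucklin voting, and positive responsiveness alone suffices to cause the hardness. These are worst-case results for a growing number of couples. As Proposition~\ref{prop:easy}(ii) shows, they do not protect a final with six couples.

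Several questions remain. Our reduction needs $s,t\ge1$, so it says nothing about ranking manipulation in SkS with only two adjudicators. We have not classified the median rules that are neither counting rules nor positively responsive, such as SkS stopped after the first sum of positions. Finally, it would be interesting to know whether one adjudicator can efficiently rig a final of two dances under Bucklin voting, where by Theorem~\ref{thm:count} enforcing a given ranking is no obstacle.

\begin{thebibliography}{99}

\bibitem{aziz} H.~Aziz, S.~Gaspers, N.~Mattei, N.~Narodytska, and T.~Walsh. Ties matter: Complexity of manipulation when tie-breaking with a random vote. In \emph{Proc.\ AAAI}, 2013.

\bibitem{balinski} M.~Balinski and R.~Laraki. \emph{Majority Judgment: Measuring, Ranking, and Electing}. MIT Press, 2010.

\bibitem{btt} J.~Bartholdi~III, C.~Tovey, and M.~Trick. The computational difficulty of manipulating an election. \emph{Social Choice and Welfare} 6(3):227--241, 1989.

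\bibitem{bassett} G.~Bassett and J.~Persky. Rating skating. \emph{Journal of the American Statistical Association} 89:1075--1079, 1994.

\bibitem{davies} J.~Davies, G.~Katsirelos, N.~Narodytska, T.~Walsh, and L.~Xia. Complexity of and algorithms for the manipulation of Borda, Nanson's and Baldwin's voting rules. \emph{Artificial Intelligence} 217:20--42, 2014.

\bibitem{faliszewski} P.~Faliszewski, Y.~Reisch, J.~Rothe, and L.~Schend. Complexity of manipulation, bribery, and campaign management in Bucklin and fallback voting. \emph{Autonomous Agents and Multi-Agent Systems} 29(6):1091--1124, 2015.

\bibitem{fitzsimmons} Z.~Fitzsimmons and E.~Hemaspaandra. Kemeny consensus complexity. In \emph{Proc.\ IJCAI}, 2021. arXiv:2105.08540.

\bibitem{gj} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{horn} L.~Horn, P.~N\"usken, J.~Rothe, and T.~Seeger. Skating System unveiled: Exploring preference aggregation in ballroom tournaments. In \emph{Proc.\ TARK}, 2025. arXiv:2511.22384.

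\bibitem{jain} P.~Jain and A.~Thakur. Bribery's influence on ranked aggregation. arXiv:2603.28574, 2026.

\bibitem{konig} D.~K\H{o}nig. \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. \emph{Mathematische Annalen} 77:453--465, 1916.

\bibitem{lenstra} J.~K.~Lenstra and A.~H.~G.~Rinnooy Kan. Complexity results for scheduling chains on a single machine. \emph{European Journal of Operational Research} 4:270--275, 1980.

\bibitem{mora} X.~Mora. \emph{The Skating System}. 2nd edition, 2001. \url{https://mat.uab.cat/~xmora/escrutini/skating2en.pdf}.

\bibitem{obraztsova} S.~Obraztsova, E.~Elkind, and N.~Hazon. Ties matter: Complexity of voting manipulation revisited. In \emph{Proc.\ AAMAS}, 2011.

\end{thebibliography}

\end{document}
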